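# A Tight 2/3 Barrier for Groupwise Maximin Share Fairness via Bounded Drafts and Envy-Cycle Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

The two latest approximations of *groupwise maximin share fairness* (GMMS) for additive valuations, $\phi-1\approx0.618$ and $2/3$, draft a few goods per agent and leave the rest to envy-cycle elimination. We prove that $2/3$ is the best guarantee, uniform in the number $n$ of agents, that this method can give for all runs of the elimination phase. For every $n\ge75$ and every bound on the size of the draft, we construct an instance on which each draft has a run that is at most $(2/3+O(1/n))$-GMMS. The draft may use full information and unlimited computation, and the envy graph may be relaxed by thresholds.

Two further bounds do not rely on adversarial tie-breaking. They concern deterministic algorithms that first allocate a set containing each agent's top goods and then place the other goods one at a time, without looking ahead or splitting bundles. If recipients are chosen before the values of the good are read, the ratio is at most $2/3+O(1/n)$ under any rule. If the values are read but the recipient must be unenvied, the ratio is at most $2/3$ for all large $n$, even for groups of two. All three results limit algorithms, not the existence of fair allocations.

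## 1 Introduction

The maximin share of an agent is the value she can secure by splitting the goods into $n$ parts and keeping the worst one [Bud11]. GMMS, due to Barman et al. [BBMN18], asks for this guarantee inside every group of agents, with respect to the goods that the group receives.

Recent progress on GMMS follows one template. A carefully designed *draft* gives each agent a few goods, and envy-cycle elimination [LMMS04] allocates the rest. Amanatidis, Korfiati, Markakis and Santorinaios [AKMS26] obtained $\phi-1$ in this way, and reached about $0.72$ for three agents by modifying the envy graph. Amanatidis, Korfiati and Santorinaios [AKS26] then obtained $2/3$ for all $n$ with a better draft. Both papers show that their own analyses are tight. This leaves open whether a longer or cleverer draft, or a modified envy graph, would go further.

**Our Contributions.** Write
$$\rho_s=\frac{2s+1}{3s+1}=\frac23+\frac1{9s+3}.$$

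- For $n\ge75$, no draft of size bounded in terms of $n$ guarantees more than $\rho_{\lfloor n/75\rfloor}$ over all runs of envy-cycle elimination, even with monotone thresholds (Theorem 1). Hence the factor $2/3$ of [AKS26] is optimal for the template (Corollary 1).
- Suppose that a deterministic algorithm allocates the agents' top goods first and the others online. The same bound holds for *every* rule that selects a recipient without reading the current good (Theorem 2). This includes lexicographic tie-breaking with any modification of the envy graph.
- In the same model, reading the current good does not help if it must go to an unenvied agent. For large $n$, such algorithms cannot beat $2/3$ even for pairwise maximin shares (Theorem 3).

**Technical Considerations.** Consider an agent who holds one good of value $1$ and sees other agents holding two such goods each. This alone violates nothing. Now suppose that some further bundles, initially worthless to her, fill up to value $1$ with tiny goods. She does not envy them. However, she can break up the pairs and spread the tiny goods over the resulting parts, and her share approaches $3/2$.

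Small versions of this configuration are known. Two large goods facing a finely divided bundle give the $2/3$ bound relating envy-freeness up to any good (EFX) to pairwise shares [ABM18]. The version with one pair and one filled bundle underlies a case of the three-agent analysis in [AKMS26], and the tight example of that paper also fills bundles with small goods. Our task is to force many copies of the configuration against *every* draft. We use five types of agents, each ignoring a different color of goods, so that no way of pairing the goods hides the pairs from all types. For Theorem 3 we instead use a random pattern of values. It contains three agents who cannot break a tie without one of them ending up with a finely divided bundle.

**Related Work.** The earlier GMMS guarantees were $1/2$ [BBMN18] and $4/7$ [AMN20, CKMS21]. The best bound on existence is $20/21$, inherited from ordinary maximin shares [EG26]. For pairwise shares, plain elimination achieves $2/3$ [AMN20], and thresholds raise this to about $0.781$ [Kur17] and $4/5$ [AKS26]. Multiplicative thresholds appear in [FN26]. Celine and Suksompong [CS26] study value-dependent choices within elimination, with welfare as the objective. To our knowledge, previous algorithmic barriers for GMMS concern particular drafts only.

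## 2 Preliminaries

There are $n$ agents, a set $M$ of $m$ goods, and nonnegative additive valuations $v_i$. A partial allocation $\mathcal A=(A_1,\dots,A_n)$ consists of disjoint bundles. It is *complete* if they cover $M$.

### 2.1 Share-based fairness notions

Let $\mu_i(k,S)$ be the maximum, over partitions of $S$ into $k$ parts, of the least value of a part under $v_i$.

**Definition 1.** A complete allocation is $\alpha$-GMMS if $v_i(A_i)\ge\alpha\,\mu_i(|J|,\bigcup_{j\in J}A_j)$ for every group $J$ and every $i\in J$. It is $\alpha$-PMMS if this holds whenever $|J|=2$.

In all our instances, each agent values each good either at exactly $1$ or at most $\gamma$, for a small $\gamma>0$. The goods of value $1$ are her *units*. If bundle $A_j$ contains $u_j$ of her units, her *surplus* is $\sum_j\max\{u_j-1,0\}$.

**Lemma 1.** Let $\beta,\gamma\le1/3$, and let $i$ be an agent with $v_i(A_i)\le1+\beta$.

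a) If $A_i$ contains no unit of $i$ and her surplus is positive, then $\mathcal A$ is not $\alpha$-PMMS for any $\alpha>2/3+\beta+\gamma$.

b) Let $s\ge1$. If her surplus is at least $s$, and some $s$ bundles without units of $i$ are together worth at least $s$ to her, then $\mathcal A$ is not $\alpha$-GMMS for any $\alpha>\rho_s+\beta+\gamma$.

*Proof.* Goods worth at most $\gamma$ each and $t$ in total can be split into $k$ parts worth at least $t/k-\gamma$ each: add them one at a time to the poorest part. Also, for $\lambda\ge4/3$,
$$\frac{1+\beta}{\lambda-\gamma}-\frac1\lambda=\frac{\lambda\beta+\gamma}{\lambda(\lambda-\gamma)}\le\beta+\gamma.\tag{1}$$

For a), put $u=v_i(A_i)$ and take a bundle $A_j$ with two units. Separating these units and splitting $A_i$ shows that $\mu_i(2,A_i\cup A_j)\ge1+u/2-\gamma>0$. The ratio $u/(1+u/2-\gamma)$ increases with $u$, so it is at most $(1+\beta)/(3/2-\gamma)$. Now apply (1).

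For b), by a) we may assume that $A_i$ contains a unit. It then contains exactly one. Choose $k\le s$ bundles, each with at least two units, that contribute at least $s$ to the surplus. They contain at least $k+s$ units. Together with $A_i$ and the $s$ bundles in the statement, they form a group of $1+k+s\le2s+1$ bundles with at least $1+k+s$ units. Give each part a unit, and split the goods of the $s$ bundles among the parts. Every part is worth at least $1+s/(2s+1)-\gamma=1/\rho_s-\gamma$, and (1) applies. ∎

### 2.2 Envy-cycle elimination

Give each agent a nondecreasing *tolerance function* $f_i$ with $f_i(x)\ge x$, and call $\theta_i=f_i(v_i(A_i))$ her current tolerance. Draw an edge $(i,j)$ whenever $v_i(A_j)>\theta_i$. The choice $f_i(x)=x$ gives the usual *envy graph*. The choices $\max\{x,\tau_i\}$ and $(1+\eta)x$ give fixed and multiplicative thresholds.

There are two kinds of step. A *rotation* gives every agent on a cycle the bundle of her successor. An *insertion* adds an unallocated good to the bundle of a *source*, that is, an agent with no incoming edge.

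**Definition 2.** A *run* from a partial allocation repeats the following until all goods are allocated. If the graph has a cycle, rotate some cycle. Otherwise, insert some good at some source.

This is the procedure used in [AKS26]. Each agent's own value, and hence her tolerance, never decreases. A rotation strictly improves its participants, so only finitely many occur between insertions. We regard a bundle as keeping its identity when it grows or changes owner.

Throughout, given an integer $K\ge1$ and $\varepsilon>0$, we fix $\gamma$ and $\delta$ such that
$$1/\gamma\in\mathbb N,\qquad (K+3)\gamma<\min\{\varepsilon,1/3\},\qquad \delta=K\gamma.$$

## 3 A Barrier for Every Bounded Draft

Our main result allows the draft and the tolerance functions to depend on the entire instance.

**Theorem 1.** Let $n\ge75$, $s=\lfloor n/75\rfloor$, $K\ge1$ and $\varepsilon>0$. There is an additive instance with $n$ agents with the following property. For every partial allocation of at most $K$ goods and all tolerance functions, some run ends in an allocation that is not $(\rho_s+\varepsilon)$-GMMS.

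Split the agents into five *types* $N_1,\dots,N_5$, each of size $\lfloor n/5\rfloor$ or $\lceil n/5\rceil$. Each type has at least $15s$ agents. There are $n+5s$ *large* goods, split into *colors* $C_1,\dots,C_5$ with $|C_t|=|N_t|+s$. An agent of $N_t$ values the goods of $C_t$ at $0$ and all other large goods at $1$.

In addition, each agent has her own $(s+2)/\gamma$ *grains*. Each is worth $\gamma$ to her and $0$ to everyone else.

The instance has an envy-free allocation, which is therefore exactly GMMS: give each agent her grains and at most two large goods. So the loss in Theorem 1 is due entirely to the method.

Call a bundle *light* if it contains at most one large good, and *heavy* otherwise. A light bundle is *spare* for an agent if it contains none of her units.

**Lemma 2.** Consider any distribution of all large goods among $n$ bundles. Let $h$ bundles be heavy and let $e$ contain no large good.

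a) Every agent has at least $s+2$ spare bundles.

b) In at least three types, every agent has surplus at least $s$.

c) We have $h\le5s+e$, and any three types together have more than $h+s$ agents.

*Proof.* For a), an agent of $N_t$ has $n+5s-|C_t|$ units, so at least $|C_t|-5s$ bundles contain none. The large goods in these bundles all lie in $C_t$, so at most $|C_t|/2$ of them are heavy. Since $|C_t|\ge16s$, at least $3s\ge s+2$ are spare.

For b), it suffices to find one such type among any three. In each bundle, fix a spanning tree on its large goods. These trees have at least $5s$ edges in total. Every edge avoids one of the three colors under consideration, so one of them, say $C_t$, is avoided by at least $5s/3$ edges. A bundle with $k\ge1$ such edges contains at least $k+1$ goods outside $C_t$. Thus the agents of $N_t$ have surplus at least $5s/3$.

For c), sum the number of large goods minus one over all bundles. The sum is $5s$ and is at least $h-e$. Moreover, $h\le(n+5s)/2$, and for $n\ge75$,
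$$h+s\le\frac n2+\frac{7n}{150}<\frac{3(n-4)}5\le3\lfloor n/5\rfloor.\qquad∎$$

*Proof of Theorem 1.* Fix the draft and the tolerance functions. We construct a run in three stages.

*Stage 0: the large goods.* Allocate the remaining large goods by any legal steps. From now on, the large goods in each bundle are fixed. At most $K$ grains have been allocated, so the following invariant holds:

> (I) Every light bundle is worth at most $1+\delta$ to every agent.

*Stage 1: raising the tolerances.* Treat the agents one at a time. For agent $i$, first rotate until the graph is acyclic. Choose a source $j$ with a path to $i$, possibly $j=i$, and let $W$ be her bundle. Insert grains of $i$ into $W$ as long as $v_i(W)<1+\delta$. If an insertion creates the edge $(i,j)$, rotate the cycle formed by this edge and the path, so that $i$ receives $W$. Rotate any further cycles and continue.

These steps are legal. Initially $v_k(W)\le\theta_k$ for every agent $k$. For $k\ne i$ this remains true, because $k$ does not value the grains and her tolerance cannot fall. So the only edge that an insertion can create is $(i,j)$. Once $i$ holds $W$, she has no incoming edge and lies on no cycle.

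At the end of her turn, $v_i(W)\ge1+\delta$, and $i$ either holds $W$ or has no edge to its owner. Hence $\theta_i\ge1+\delta$ from then on. All values are multiples of $\gamma$, so no insertion takes $v_i(W)$ above $1+\delta$. Thus (I) is preserved, and the turn uses grains of total value at most $1+\delta$.

*Stage 2: filling the spare bundles.* Rotate until the graph is acyclic. All tolerances are now at least $1+\delta$. By (I), the owner of every light bundle is a source.

For each agent $i$, insert her remaining grains into her spare bundles, one bundle at a time, moving on whenever a bundle is worth at least $1$ to her. This preserves (I) and creates no edge, so every step is legal. Her grains are worth $s+2$ in total, so by Lemma 2a they all fit. At the start of this stage her unallocated grains were worth at least
$$s+2-\delta-(1+\delta)\ge s.$$
Consequently, at least $s$ of her spare bundles end up worth at least $1$ to her.

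The allocation is now complete. By parts b) and c) of Lemma 2, some agent with surplus at least $s$ holds a light bundle. By (I) she values it at most $1+\delta$. Since $\delta+\gamma<\varepsilon$, Lemma 1b completes the proof. ∎

For the matching positive result, consider instances in which the agents can be matched to distinct goods that they value positively. Our instance is of this kind. On such instances, the algorithm of [AKS26, Theorem 4.1] drafts $O(1)$ goods per agent, completes the allocation by an arbitrary run on the usual envy graph, and is $2/3$-GMMS. (Their Lemma 2.6 reduces all other instances to these.)

**Corollary 1.** On these instances, consider algorithms that choose tolerance functions and a draft whose size is bounded by a function of $n$. The best GMMS factor that such an algorithm guarantees for all $n$ and all runs is exactly $2/3$.

## 4 Barriers for Fixed Completion Rules

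Theorem 1 chooses the run adversarially. We now let the algorithm make every choice, and instead limit how far ahead it reads.

**Definition 3.** The goods are split into a *head* and a *tail*, such that every agent strictly prefers at least $K$ head goods to all tail goods. An algorithm with *horizon* $K$ is told $n$, $m$ and the values of the head, and allocates the head in any way. It then places the tail goods in index order, each into one bundle, without reading the values of later goods. It may permute the bundles at any time, but never removes a good from a bundle.

For example, Match-Draft-and-Eliminate [AKMS26] behaves in this way for $K=2n$ when the head goods have the smallest indices. Its draft involves only each agent's $2n$ best goods, and its elimination phase follows the index order.

Against a deterministic algorithm we may choose the tail adaptively, since the resulting values form a fixed instance on which it behaves identically. In both constructions, the head consists of large goods and $K$ further goods worth $\gamma$ to everyone. Tail goods are worth $\gamma/2$ or $0$.

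### 4.1 Rules that do not read the current good

Call an algorithm *oblivious* if it selects the bundle that receives each tail good before reading the values of that good. The selection may depend on the whole past and need not involve envy at all.

**Theorem 2.** Let $n\ge75$, $s=\lfloor n/75\rfloor$, $K\ge1$ and $\varepsilon>0$. No deterministic oblivious algorithm with horizon $K$ always returns a $(\rho_s+\varepsilon)$-GMMS allocation for $n$ additive agents.

*Proof.* Use the large goods of Section 3. Once the head is allocated, apply Lemma 2 to choose a set $V$ of agents with surplus at least $s$, and a set $\mathcal D$ of $s$ bundles that are spare for all of $V$.

- If $e\ge s$, let $V$ consist of three types from Lemma 2b, and let $\mathcal D$ consist of bundles without large goods.
- If $e<s$, let $V$ be one such type, and let $\mathcal D$ consist of its spare bundles.

In both cases $|V|>h+s$. In the second case this follows from $h<6s$ and $|V|\ge15s$.

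If the algorithm selects a bundle of $\mathcal D$, make the good worth $\gamma/2$ to the agents of $V$ and $0$ to the others. Otherwise, make it worth $\gamma/2$ to the agents outside $V$ and $0$ to those in $V$. Continue until the goods of the first kind total $s$ or those of the second kind total $3n$. This takes at most $2(s+3n)/\gamma$ goods. Fix this as the length of the tail, and make any remaining goods worthless.

Suppose the first total reaches $s$. However the bundles are finally assigned, some agent of $V$ holds a light bundle outside $\mathcal D$. She values it at most $1+\delta$, and Lemma 1b applies with the bundles of $\mathcal D$.

Suppose instead that the second total reaches $3n$. If an agent $i\notin V$ holds a bundle of $\mathcal D$, she values it at most $1+\delta\le4/3$, whereas $\mu_i(n,M)\ge3-\gamma\ge8/3$. Her ratio is at most $1/2$. Otherwise, all bundles of $\mathcal D$ are held by agents of $V$. One of these bundles received goods of the first kind worth less than $1$, and Lemma 1a applies to its owner. ∎

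### 4.2 Rules that read the current good

Call an algorithm *envy-respecting* if, after allocating the head, it uses only rotations and insertions in the usual envy graph. It may read a good before choosing a source, and it may perform or postpone rotations as it likes.

**Theorem 3.** There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $K\ge1$ and $\varepsilon>0$, no deterministic envy-respecting algorithm with horizon $K$ always returns a $(2/3+\varepsilon)$-PMMS allocation for $n$ additive agents. The same therefore holds for GMMS.

We need a different set of large goods, each worth $1$ or $\gamma$ to each agent. Three agent–good pairs $(a_k,x_k)$ form a *triangle* if, with indices modulo $3$,
$$v_{a_{k+1}}(x_k)=1\quad\text{and}\quad v_{a_k}(x_{k+1})=\gamma\qquad(k=1,2,3).$$

**Lemma 3.** Let $n$ be sufficiently large and $r=\lfloor n/5\rfloor$. Values in $\{\gamma,1\}$ can be assigned to $n+r$ goods so that:

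a) every agent values fewer than $r$ goods at $\gamma$;

b) any $3r$ pairs with distinct agents and distinct goods include a triangle.

*Proof.* Set each value to $\gamma$ independently with probability $1/10$. An agent has at most $0.12n$ such values in expectation. By Hoeffding's inequality and a union bound, a) fails with probability $o(1)$.

For b), fix $3r$ pairs and index them by $\{1,2,3\}\times\mathbb Z_r$. Consider the $r^2$ triples $(1,y),(2,z),(3,y+z)$. Each is a triangle with probability $c=0.09^3$. Two triples share at most one index, so these events depend on disjoint sets of values and are independent. Hence none occurs with probability $(1-c)^{r^2}=e^{-\Omega(n^2)}$. There are only $e^{O(n\log n)}$ choices of pairs, so b) also fails with probability $o(1)$. ∎

*Proof of Theorem 3.* Use the large goods of Lemma 3. Every agent has more than $n$ units, so her surplus is always positive.

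If the algorithm allocates the head so that some bundle has no large good, make the tail worthless. Lemma 1a then applies to the final owner of that bundle. We may thus assume that every bundle has a large good, so at least $n-r$ have exactly one.

We release the tail in three steps and use the following observation:

> (∗) Suppose that an agent values each good of a sequence at $\gamma/2$, and her own value is at most $4/3$ whenever one of them is inserted. Then the sequence has at most $4n/\gamma$ goods.

Indeed, each insertion goes to a bundle worth at most $4/3$ to her, and this can happen at most $4/\gamma$ times per bundle. By (∗), each step below will use at most $4n/\gamma+1$ goods. We fix the tail length as $12n/\gamma+3$ and make the unused goods worthless.

*Step 1: creating ties.* As long as some agent has value below $1+\delta$, release a good worth $\gamma/2$ to everyone. Some agent is below $1+\delta$ initially, because the small head goods total only $\delta$. By (∗), the step ends.

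Let $j$ be an agent who was below $1+\delta$ when the last of these goods was released. All values are multiples of $\gamma/2$, so every earlier insertion left its bundle worth at most $1+\delta$ to $j$. Therefore, in any bundle containing a unit of $j$, the small goods total at most $\delta$, unless that bundle received the last good.

Consider the bundles that did not receive the last good and whose only large good is a unit of $j$. There are at least
$$(n-r)-(r-1)-1\ge3r$$
of them. Each is worth at most $1+\delta$ to everyone, while every agent now has at least $1+\delta$. So nobody envies such a bundle, its owner values its large good at $1$, and its small goods total exactly $\delta$.

By Lemma 3b, three of these bundles $W_1,W_2,W_3$, with owners $a_k$ and large goods $x_k$, form a triangle.

*Step 2: breaking a tie.* Release goods worth $\gamma/2$ to $a_1,a_2,a_3$ and $0$ to the others, until one is inserted into some $W_k$. Until then these bundles are unenvied and keep their owners, so (∗) shows that this must happen. By cyclic symmetry, assume that $W_1$ receives the good.

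Now $a_2$ envies $W_1$. Agent $a_3$ does not, since $v_{a_3}(x_1)=\gamma$, and no other agent values the new good. Nobody envies $W_2$.

*Step 3: forcing an exchange.* Release goods worth $\gamma/2$ to $a_1$ and $0$ to the others, for as long as $a_1$ holds $W_1$. No other agent's value for any bundle changes from now on. Hence only $a_1$ can come to envy $W_2$, and while $a_1$ holds $W_1$, only $a_2$ can envy it. The only cycle that can move either of these agents is therefore the one that exchanges their bundles.

Before this exchange, $W_1$ is envied and receives nothing, so $a_1$ has value $1+\delta+\gamma/2$. By (∗), the algorithm must eventually perform the exchange. At that moment $v_{a_1}(W_2)\le1+\delta+\gamma$, because $W_2$ received goods only while she did not envy it. At most one more good of positive value is inserted afterwards. Nobody else ever envies $W_2$, so $a_1$ keeps it.

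Her final bundle is worth at most $1+\delta+3\gamma/2$. It contains none of her units, since $v_{a_1}(x_2)=\gamma$. As $\delta+5\gamma/2<\varepsilon$, Lemma 1a completes the proof. ∎

**Remark 1.** In this instance, every agent prefers each head good to each tail good, and her values are nonincreasing along the tail. Thus Theorem 3 also covers the variant in which each source takes her favorite remaining good, with ties broken by index.

## 5 Discussion

Improving the draft raised the GMMS guarantee from $4/7$ to $\phi-1$ and then to $2/3$. Theorem 1 shows that no further constant improvement can come from a bounded draft alone, if the analysis covers all runs. It also separates the groupwise and pairwise notions: thresholds lift PMMS to $4/5$, but give GMMS nothing beyond $2/3$ as $n$ grows.

The authors of [AKMS26] observed that GMMS and EFX had the same algorithms and the same ratio. EFX has since reached $\sqrt2/2$ (see the account in [AKS26, Section 1.2]), and the algorithms covered here cannot match that factor for GMMS.

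Theorems 2 and 3 indicate what must change. To beat $2/3$ for all $n$, a deterministic algorithm with bounded horizon must read the values of small goods when placing them. It must also sometimes depart from the steps that the usual envy graph allows. We do not know whether these two changes suffice.

Our results do not address oblivious randomized rules, instances in which the agents agree on the top $n$ goods, or very small $n$. The best GMMS factor that always exists remains between $2/3$ and $20/21$.

## References

- [ABM18] G. Amanatidis, G. Birmpas, E. Markakis. Comparing approximate relaxations of envy-freeness. IJCAI 2018.
- [AKMS26] G. Amanatidis, A. Korfiati, E. Markakis, C. Santorinaios. Improved approximation guarantees for groupwise maximin share fairness. arXiv:2606.04731.
- [AKS26] G. Amanatidis, A. Korfiati, C. Santorinaios. Two birds with one market: Improved approximations of groupwise and pairwise maximin shares. arXiv:2612.33791.
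- [AMN20] G. Amanatidis, E. Markakis, A. Ntokos. Multiple birds with one stone: Beating 1/2 for EFX and GMMS via envy cycle elimination. Theoretical Computer Science 841, 2020.
- [BBMN18] S. Barman, A. Biswas, S. K. Krishnamurthy, Y. Narahari. Groupwise maximin fair allocation of indivisible goods. AAAI 2018.
- [Bud11] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. Journal of Political Economy 119(6), 2011.
- [CKMS21] B. R. Chaudhury, T. Kavitha, K. Mehlhorn, A. Sgouritsa. A little charity guarantees almost envy-freeness. SIAM Journal on Computing 50(4), 2021.
- [CS26] K. F. Celine, W. Suksompong. Optimizing the envy cycle elimination algorithm. arXiv:2606.02233.
- [EG26] T. Ezra, T. Garbuz. Improved impossibility bounds for maximin share allocations. arXiv:2609.15085.
- [FN26] M. Feldman, Y. Nissan. Pairwise maximin share and its epistemic relaxation: Improved approximations and impossibilities. arXiv:2612.06515.
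- [Kur17] D. Kurokawa. Fair Division in Game Theoretic Settings. PhD thesis, Carnegie Mellon University, 2017.
- [LMMS04] R. J. Lipton, E. Markakis, E. Mossel, A. Saberi. On approximately fair allocations of indivisible goods. EC 2004.
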